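\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mc}{\mathcal}
\newcommand{\F}{\mathbb{F}_p}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\im}{im}

\title{The Price of Physical Reciprocity in\\ Linear Deterministic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear coding rate region of a multiple unicast linear deterministic network is known to survive reversal of all links and flows, provided that each gain matrix is transposed. For shift matrices, a flip of the signal levels undoes the transposition, so the links may instead keep their gains. We determine what is lost when links with other gains are reversed in this second way. Fix a set of admissible gain matrices over a prime field. Over all networks with these gains and any number of flows, the worst factor by which linearly achievable rates shrink is exactly the asymptotic cost, in channel uses, of linearly simulating the transposed gains. Nonlinear coding in the reversed network does not improve this worst case. The factor is $1$ if and only if a generalized flip exists. It never exceeds the dimension of the span of the gains, and this bound is sharp. For suitable sets of gains the factor is arbitrarily large, although no cut of any network changes by more than a factor $1+\epsilon$.
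\end{abstract}

\section{Introduction}\label{sec:intro}

A linear deterministic network \cite{ADT11} is a directed graph whose nodes exchange vectors in $\F^q$, with $p$ prime. The edge $(i,j)$ carries a gain matrix $G_{ij}\in\F^{q\times q}$, and at time $t$ the node $j$ hears
\begin{equation}
y_j[t]=\sum_i G_{ij}\,x_i[t], \label{eq:model}
\end{equation}
where $G_{ij}=0$ if the edge is absent. There are two natural ways to run such a network $\mc N$ backwards. Both reverse every edge and exchange each source with its destination.
\begin{itemize}
\item In the {\em reciprocal} $\mc N'$, the reversed edge has gain $G_{ij}^\top$.
\item In the {\em physical reciprocal} $\mc N^*$, it has gain $G_{ij}$. Each link acts on the signal levels in the same way from either end.
\end{itemize}

Raja, Prabhakaran and Viswanath \cite{RPV09} proved that linear codes achieve the same multiple unicast rates in $\mc N$ and $\mc N'$. This extends the linear reversibility of wireline networks \cite{Riis07}; related dualities appear in \cite{RD12,KRV12,Jafar14}. They also treated $\mc N^*$ when the gains are powers of the shift matrix. The matrix $J$ that reverses the order of the levels then satisfies $JGJ=G^\top$ for every gain $G$, so the nodes can turn $\mc N^*$ into $\mc N'$ at no cost.

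The flip $J$ owes its existence to the special form of shift matrices. We ask whether a flip is necessary, and how much rate is lost without one. Each single matrix is similar to its transpose. The difficulty is that a node broadcasts one vector into all its outgoing links and hears only the sum of its incoming links, so it cannot correct them one at a time.

Call a set $\mc A$ of admissible gains a {\em medium}. Let $\tau(\mc A)$ be the number of uses of a gain $G$ needed per simulated use of $G^\top$, when one linear precoder and one linear postcoder must serve every $G\in\mc A$. Our main result is that {\em over all networks with gains in $\mc A$, the worst factor by which linearly achievable rates shrink in the physical reciprocal is exactly $\tau(\mc A)$}. Thus in the worst case nothing improves on a fixed local conversion, not even a new nonlinear code designed with knowledge of the whole network. We then show that $\tau(\mc A)=1$ only if a flip exists, and that $\tau(\mc A)\le d$, the dimension of the span of $\mc A$.

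The closest earlier results that we know concern ranks, and in our setting they are statements about cuts. If a cut of $\mc N$ has the block transfer matrix $M$, the reversed cut of $\mc N^*$ has value $\rk M^\Gamma$, where the {\em partial transpose} $M^\Gamma$ transposes each block in place. When the blocks span a space of dimension $d$,
\begin{equation}
\rk M^\Gamma\le d\,\rk M. \label{eq:chlw}
\end{equation}
This was conjectured for complex matrices by Cadney, Huber, Linden and Winter \cite{CHLW14} and proved by Song, Chen, Sun and Hu \cite{SCSH23}. Our bound $\tau\le d$ implies \eqref{eq:chlw}. Over finite fields it says more, since it obtains copies of $M^\Gamma$ from copies of $M$ by one operation applied to every block. Derksen, Klep, Makam and Vol\v{c}i\v{c} \cite{DKMV23} showed that ranks of block matrices determine a tuple of matrices up to equivalence, and we use their theorem for the case $\tau=1$. The change in cut values does not, however, determine the loss. We construct media in which all cuts are nearly preserved and $\tau$ is as large as we please.

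Section \ref{sec:setup} states the theorems. Section \ref{sec:layered} proves the main one by means of a layered test network, and section \ref{sec:transpose} bounds $\tau$. Section \ref{sec:cases} evaluates $\tau$ in some special cases. The example about cuts is in the appendix.

\section{Main Results}\label{sec:main}

\subsection{Networks over a medium}\label{sec:setup}

A network carries $K$ unicast flows with independent uniform messages. Each transmission of a node is a function of its own messages and of its earlier receptions. Rates and entropies are measured in $p$-ary symbols. We write $\mc R(\mc N)$ for the closure of the set of rate tuples of error-free linear codes, and $\mc C(\mc N)$ for the capacity region under arbitrary codes with vanishing error probability. Theorem~1 of \cite{RPV09} states that
\begin{equation}
\mc R(\mc N')=\mc R(\mc N). \label{eq:rpv}
\end{equation}

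A {\em medium} is a set $\mc A\subseteq\F^{q\times q}$ that contains a nonzero matrix. A network is {\em over} $\mc A$ if the gains of all its edges lie in $\mc A$. Let $\phi$ be a linear map from $\F^{q\times q}$ to itself. An {\em $(n,m)$-simulation} of $\phi$ on $\mc A$ is a pair of matrices $A,B$ with
\begin{equation}
A\,(G\otimes I_n)\,B=\phi(G)\otimes I_m\quad\text{for all }G\in\mc A. \label{eq:sim}
\end{equation}
Let $\tau_\phi(\mc A)$ be the infimum of $n/m$ over all simulations. It depends only on the span of $\mc A$.

An $(n_1,m)$-simulation of $\phi_1$ and an $(n_2,m)$-simulation of $\phi_2$, run in separate time slots, give an $(n_1+n_2,m)$-simulation of $\phi_1+\phi_2$. Every $\phi$ is a sum of maps $G\mapsto A_iGB_i$, so $\tau_\phi$ is finite. Comparing ranks in \eqref{eq:sim} shows that $\tau_\phi\ge 1/q$ unless $\phi$ vanishes on $\mc A$. When $\phi$ is transposition we write $\tau(\mc A)$, and the same comparison gives $\tau(\mc A)\ge1$.

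\begin{theorem}\label{thm:price}
Let $\mc A$ be a medium and $\tau=\tau(\mc A)$.
\begin{enumerate}
\item[(a)] Every network $\mc N$ over $\mc A$ satisfies $\mc R(\mc N)\subseteq\tau\,\mc R(\mc N^*)$.
\item[(b)] For every $\epsilon>0$ there is a layered three-hop network $\mc N$ over $\mc A$, with $K=K(\mc A,\epsilon)$ flows, such that $(1,\ldots,1)\in\mc R(\mc N)$, while every point of $\mc C(\mc N^*)$ satisfies $\frac1K\sum_kR_k\le 1/\tau+\epsilon$.
\end{enumerate}
\end{theorem}

A {\em flip} of $\mc A$ is a pair of invertible matrices $P,Q$ with $PGQ=G^\top$ for all $G\in\mc A$.

\begin{theorem}\label{thm:tau}
Let $\mc A$ be a medium whose span has dimension $d$.
\begin{enumerate}
\item[(a)] $\tau(\mc A)=1$ if and only if $\mc A$ has a flip. Hence $\mc R(\mc N^*)=\mc R(\mc N)$ holds for all $\mc N$ over $\mc A$ if and only if $\mc A$ has a flip.
\item[(b)] $\tau(\mc A)\le d$. For every $p$ and $d$, some medium attains equality.
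\end{enumerate}
\end{theorem}

The {\em value} of a cut is the rank of the transfer matrix from a set of nodes to its complement. The reversed cut in $\mc N^*$ runs from the complement to the set.

\begin{theorem}\label{thm:cuts}
For every prime $p$ and all $\epsilon,\lambda>0$ there is a medium $\mc A$ with $\tau(\mc A)\ge\lambda$ such that, for every network $\mc N$ over $\mc A$, each cut of $\mc N$ and the reversed cut of $\mc N^*$ have values within a factor $1+\epsilon$ of each other.
\end{theorem}

The capacity of a single flow is its minimum cut value \cite{ADT11}. Over the media of Theorem \ref{thm:cuts}, physical reversal therefore costs a single flow almost nothing, while many flows can lose a large factor.

We derive Theorem \ref{thm:price} from a comparison that is valid for any linear change of the gains. It is a network counterpart of Shannon's ordering of channels by inclusion \cite{Shannon58}, together with a converse. Let $\phi(\mc M)$ be the network obtained from $\mc M$ by replacing every gain $G$ with $\phi(G)$, with no reversal.

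\begin{theorem}\label{thm:compare}
Let $\phi$ be linear and not identically zero on the medium $\mc A$, and write $\tau_\phi=\tau_\phi(\mc A)$.
\begin{enumerate}
\item[(a)] Every network $\mc M$ over $\mc A$ satisfies $\mc R(\phi(\mc M))\subseteq\tau_\phi\mc R(\mc M)$ and $\mc C(\phi(\mc M))\subseteq\tau_\phi\mc C(\mc M)$.
\item[(b)] For every $\epsilon>0$ there is a layered three-hop network $\mc M$ over $\mc A$, with some number $K$ of flows, such that $(1,\ldots,1)\in\mc R(\phi(\mc M))$, while every point of $\mc C(\mc M)$ satisfies $\frac1K\sum_kR_k\le1/\tau_\phi+\epsilon$.
\end{enumerate}
\end{theorem}

\noindent{\em Proof of Theorem \ref{thm:price}:}
Take $\phi$ to be transposition and $\mc M=\mc N^*$, or equivalently $\mc N=\mc M^*$. Then $\phi(\mc M)=\mc N'$, so $\mc R(\phi(\mc M))=\mc R(\mc N)$ by \eqref{eq:rpv}. Both parts now follow from Theorem \ref{thm:compare}.
\hfill$\Box$

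\smallskip
\noindent{\em Proof of Theorem \ref{thm:compare}(a):}
Fix an $(n,m)$-simulation, and run $m$ copies of a code for $\phi(\mc M)$ as follows. At each step of the code, node $i$ collects its $m$ transmit vectors into $x_i\in\F^q\otimes\F^m$ and sends $Bx_i$ over $n$ uses of $\mc M$. Node $j$ applies $A$ to what it hears and obtains
\[
A\sum_i(G_{ij}\otimes I_n)Bx_i=\sum_i(\phi(G_{ij})\otimes I_m)x_i .
\]
These are the $m$ vectors that it would have heard in $\phi(\mc M)$. The new code is causal, and it is linear if the old one was. Its rates are $m/n$ times the old rates, and its error probability is at most $m$ times the old one. The regions are closed, so we may let $n/m$ tend to $\tau_\phi$.
\hfill$\Box$

\subsection{A layered test network}\label{sec:layered}

For part (b) we need a network over $\mc A$ in which every good code yields a simulation. We first rewrite \eqref{eq:sim} as a problem of aligning interference with one signal space common to all users, in the manner of Cadambe and Jafar \cite{CJ08}. To do so we represent $\phi$ by a linear functional on block matrices, a version of the correspondence of Choi \cite{Choi75}. Below, $e_s$ is a unit vector and $E_{st}=e_se_t^\top$.

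Choose $G_0\in\mc A$ and $\alpha,\beta\in\F^q$ with $\alpha^\top\phi(G_0)\beta=1$. Put $N=q+p+1$. Let $\alpha_s=\beta_s=e_s$ for $s\le q$, and let $\alpha_s=\alpha$, $\beta_s=\beta$ for $q<s\le N$. A {\em pattern} is an $N\times N$ block matrix $M$ whose blocks $M[s,t]$ lie in $\mc A\cup\{0\}$. Its {\em weight} is
\[
\ell(M)=\sum_{s,t}\alpha_s^\top\phi(M[s,t])\beta_t\in\F .
\]
The patterns $\Theta_i=E_{q+i,q+i}\otimes G_0$, for $1\le i\le p+1$, have weight one. Let $M_0=\Theta_1$, and let $M_1,\ldots,M_L$ be all the patterns of weight zero. The zero pattern is among them, so $L\ge1$. Over $T$ channel uses, $M_c$ will also denote $M_c\otimes I_T$.

\begin{lemma}\label{lem:align}
Let $V\subseteq\F^{NqT}$ be a subspace and $V'=\sum_{c=1}^LM_cV$. Then $r=\dim\big((M_0V+V')/V'\big)$ is at most $T/\tau_\phi$.
\end{lemma}

\noindent{\em Proof:}
Write $\equiv$ for congruence modulo the span of $M_1,\ldots,M_L$. Any $p$ of the $p+1$ patterns $\Theta_i$ add up to a pattern of weight zero. Subtracting two such sums gives $\Theta_i\equiv M_0$ for every $i$. Now let $G\in\mc A$ and $s,t\le q$, and let $g\in\{0,\ldots,p-1\}$ represent $-\phi(G)_{st}$. Then $E_{st}\otimes G+\Theta_1+\cdots+\Theta_g$ is a pattern of weight zero, so
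\begin{equation}
E_{st}\otimes G\equiv\phi(G)_{st}\,M_0. \label{eq:cong}
\end{equation}

We may assume $r\ge1$. Choose $B$ with $r$ columns in $V$ such that the columns of $M_0B$ are independent modulo $V'$. Choose $A$ vanishing on $V'$ with $AM_0B=I_r$. Then $AM_cB=0$ for all $c\ge1$. Split $A$ into $N$ blocks $A_s\in\F^{r\times qT}$ and $B$ into $N$ blocks $B_t\in\F^{qT\times r}$. By \eqref{eq:cong}, $A_s(G\otimes I_T)B_t=\phi(G)_{st}I_r$ for $s,t\le q$. That is,
\[
\begin{bmatrix}A_1\\ \vdots\\ A_q\end{bmatrix}(G\otimes I_T)\begin{bmatrix}B_1&\cdots&B_q\end{bmatrix}=\phi(G)\otimes I_r
\]
for all $G\in\mc A$. This is a $(T,r)$-simulation, so $T/r\ge\tau_\phi$.
\hfill$\Box$

\smallskip
To extract a subspace $V$ from a nonlinear code we use the entropic polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao (\cite{GGMT25} for $p=2$, and \cite[Theorem 1.3]{GGMT24} in general). For independent random vectors $X,Y$ in a finite-dimensional space over $\F$, let
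\[
\Delta(X,Y)=H(X-Y)-\tfrac12H(X)-\tfrac12H(Y).
\]
The theorem provides a subspace $V$ such that an independent vector $U$, uniform on $V$, satisfies
\begin{equation}
\Delta(X,U)\le\kappa\,\Delta(X,Y), \label{eq:pfr}
\end{equation}
where $\kappa$ depends only on $p$. We also use two standard facts about independent $X,Y,Z$. The first is $H(X+Y)\ge H(X)$. The second is
\begin{equation}
H(X+Y+Z)-H(Y+Z)\le H(X+Y)-H(Y), \label{eq:dp}
\end{equation}
which is the data processing inequality $I(X;X+Y+Z)\le I(X;X+Y)$.

\smallskip
\noindent{\em Proof of Theorem \ref{thm:compare}(b):}

{\em The network.} Let $D$ be a large integer. The flows are indexed by the words $k\in\mathbb Z_{L+1}^D$. Put $c(j,j)=0$. For $k\ne j$, let $c(k,j)\in\{1,\ldots,L\}$ be the residue of $k_h-j_h$, where $h$ is the first position at which the words differ.

Each flow has its own source, $N$ first-layer relays, $N$ second-layer relays, and destination. The source is joined to each of its first-layer relays with gain $G_0$. Each of its second-layer relays is joined to its destination with gain $G_0$. The gain from first-layer relay $t$ of flow $k$ to second-layer relay $s$ of flow $j$ is $M_{c(k,j)}[s,t]$, where a zero block means no edge. There are no other edges. This is the network $\mc M$.

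{\em A code for $\phi(\mc M)$.} Source $k$ sends $\beta w_k$, where $w_k\in\F$ is a message symbol. Its first-layer relay $t$ recovers $w_k$ by applying $\alpha^\top$, and sends $\beta_tw_k$. Second-layer relay $s$ of flow $j$ applies $\alpha_s^\top$ to what it hears, obtains a symbol $z_s$, and sends $\beta z_s$. Destination $j$ applies $\alpha^\top$ and obtains
\[
\sum_sz_s=\sum_k\ell(M_{c(k,j)})\,w_k=w_j .
\]
Pipelining delivers $T-2$ symbols per flow in $T$ uses. Hence $(1,\ldots,1)\in\mc R(\phi(\mc M))$.

{\em Codes for $\mc M$.} The translations of $\mathbb Z_{L+1}^D$ are symmetries of $\mc M$ and act transitively on the flows. Since $\mc C(\mc M)$ is convex, it suffices to bound a rate $R$ common to all flows.

Take a code of length $T$. Let $X_k\in\F^{NqT}$ collect everything sent by the first-layer relays of flow $k$. It is a function of message $k$, so the $X_k$ are independent. Everything heard by destination $j$ is a function of $Y_j=\sum_kM_{c(k,j)}X_k$. Along a sequence of codes with vanishing error, Fano's inequality gives
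\begin{equation}
RT\le I(X_j;Y_j)+o(T)\quad\text{for every }j. \label{eq:fano}
\end{equation}

{\em Finding a common subspace.} For a word $u$ of length at most $D$, let $\Sigma_u$ be the sum of the $X_k$ over all $k$ that begin with $u$. Put $\eta=NqT/D$. Some word $u$ of length less than $D$ satisfies
\begin{equation}
H(\Sigma_{uc})\ge H(\Sigma_u)-\eta\quad\text{for }c=0,\ldots,L. \label{eq:tree}
\end{equation}
Otherwise we could extend the empty word $D$ times and lose more than $\eta$ each time. This is impossible, because all these entropies lie in $[0,NqT]$.

Fix such a $u$, and write $S=\Sigma_u$ and $S_c=\Sigma_{uc}$. The $S_c$ are independent and sum to $S$. So $H(S_0+S_1)\le H(S)$, and \eqref{eq:tree} gives $\Delta(S_0,-S_1)\le\eta$. Take $V$ and $U$ from \eqref{eq:pfr}, with $U$ independent of the code. Since $-U$ has the same law as $U$,
\[
[H(S_0+U)-H(U)]+[H(S_0+U)-H(S_0)]\le2\kappa\eta .
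\]
Both brackets are nonnegative, so each is at most $2\kappa\eta$. Put $\delta=(2\kappa+1)\eta$. The first bracket gives
\begin{equation}
H(S_0\bmod V)\le\delta. \label{eq:inside}
\end{equation}
The second bracket and \eqref{eq:dp} give $H(S+U)-H(S)\le2\kappa\eta$. With \eqref{eq:tree}, this yields for every $c$
\begin{align}
I(U;S_c+U)&=H(S_c+U)-H(S_c)\nonumber\\
&\le H(S+U)-H(S)+\eta\le\delta. \label{eq:fills}
\end{align}

{\em Bounding the rate.} Let $j$ be any flow that begins with $u0$. For $c\ge1$, every flow $k$ that begins with $uc$ has $c(k,j)=c$. Hence $Y_j$ is the sum of $M_0X_j$, of $Z=\sum_{c=1}^LM_cS_c$, and of a term independent of $(X_j,Z)$. Dropping the last term can only increase the mutual information with $X_j$.

Let $U_1,\ldots,U_L$ be fresh independent copies of $U$. Then $U'=\sum_{c=1}^LM_cU_c$ is uniform on the space $V'$ of Lemma \ref{lem:align}. With $Y'=M_0X_j+Z+U'$ we have
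\begin{align*}
I(X_j;Y_j)&\le I(X_j;Y'\mid U')\le I(X_j,U';Y')\\
&=I(X_j;Y')+I(U';Z+U').
\end{align*}
Now $Z+U'$ is a function of the vectors $S_c+U_c$, and the pairs $(S_c,U_c)$ are independent. By data processing and \eqref{eq:fills},
\[
I(U';Z+U')\le\sum_{c=1}^LI(U_c;S_c+U_c)\le L\delta .
\]
For the other term,
\[
I(X_j;Y')\le I(X_j;M_0X_j+U')=H(M_0X_j\bmod V').
\]
Once $X_j\bmod V$ is known, $M_0X_j\bmod V'$ takes at most $p^r$ values, with $r$ as in Lemma \ref{lem:align}. Also $X_j$ is an independent summand of $S_0$, so $H(X_j\bmod V)\le\delta$ by \eqref{eq:inside}. Altogether,
\[
I(X_j;Y_j)\le T/\tau_\phi+(L+1)\delta .
\]
Substituting in \eqref{eq:fano} and letting $T\to\infty$ gives
\[
R\le\frac1{\tau_\phi}+\frac{(L+1)(2\kappa+1)Nq}{D}.
\]
The numerator does not depend on $D$, so the last term is less than $\epsilon$ for large $D$.
\hfill$\Box$

\subsection{Simulating the transpose}\label{sec:transpose}

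Let $M$ be a block matrix with blocks in the span of $\mc A$. Applying \eqref{eq:sim} to every block turns $n$ copies of $M$ into $m$ copies of $M^\Gamma$. Therefore
\begin{equation}
\rk M^\Gamma\le\tau(\mc A)\rk M. \label{eq:rank}
\end{equation}

\noindent{\em Proof of Theorem \ref{thm:tau}(a):}
A flip is a $(1,1)$-simulation, so it gives $\tau=1$. Conversely, suppose that $\tau=1$, and list the elements of $\mc A$ as $G_1,G_2,\ldots$ By \eqref{eq:rank},
\[
\rk\sum_iG_i^\top\otimes X_i\le\rk\sum_iG_i\otimes X_i
\]
for all matrices $X_i$ of a common size. Replacing each $X_i$ by $X_i^\top$ and transposing both sums gives the opposite inequality, so the ranks are equal.

By \cite[Theorem 5.2]{DKMV23}, which holds over every field, two tuples $(G_i)$ and $(G_i')$ with $\rk\sum_iG_i\otimes X_i=\rk\sum_iG_i'\otimes X_i$ for all $(X_i)$ satisfy $G_i'=PG_iQ$ for some invertible $P,Q$. This is the required flip. The statement about rate regions follows from Theorem \ref{thm:price} and $(\mc N^*)^*=\mc N$.
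\hfill$\Box$

\smallskip
For part (b), we precode so that the receiver can recover the tensor $G\otimes u$ of the gain and the data. It can then apply any linear function of the gain to the data. This is an algebraic analogue of the merge-and-send protocol for exchanging quantum states \cite{OW05}. We use it on one part of the signal space at a time, selected by the extremal slope rule familiar from Harder--Narasimhan filtrations.

\smallskip
\noindent{\em Proof of Theorem \ref{thm:tau}(b):}
We show by induction on $d$ that, for every $m$, transposition on a $d$-dimensional space $\mc L$ of matrices has an $(n,m)$-simulation with
\begin{equation}
n\le d\,(m+d+1). \label{eq:length}
\end{equation}
For $d=0$ no channel use is needed. Let $d\ge1$. For a subspace $\mc U\subseteq\mc L$, let $\im\mc U$ be the sum of the images of its members. Choose a nonzero $\mc U_1$ that minimizes $\dim\im\mc U/\dim\mc U$, and put
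\begin{gather*}
a=\dim\im\mc U_1,\qquad b=\dim\mc U_1,\\
r=am,\qquad n_1=b(m+d+1).
\end{gather*}

For a uniformly random $B\in\F^{qn_1\times r}$, define the linear map
\[
\Phi:\mc L\otimes\F^r\to\F^{qn_1},\qquad \Phi(G\otimes u)=(G\otimes I_{n_1})Bu .
\]
A nonzero element of the domain can be written as $\xi=\sum_{i=1}^sG_i\otimes u_i$, where $1\le s\le d$ and both families $(G_i)$ and $(u_i)$ are linearly independent. The vectors $Bu_i$ are then independent and uniform. So $\Phi(\xi)$ is uniform on $(\im\mc U)\otimes\F^{n_1}$, where $\mc U$ is the span of the $G_i$. By the choice of $\mc U_1$, this space has dimension at least $n_1sa/b\ge s(r+d+1)$.

There are at most $p^{s(r+d)}$ elements $\xi$ with a given $s$. Hence $\Phi$ fails to be injective with probability at most $\sum_{s=1}^dp^{-s}<1$. Fix $B$ for which $\Phi$ is injective.

Let $\Pi$ be a projection of $\F^q$ onto $\im\mc U_1$. The matrix $\Pi^\top\otimes I_m$ has rank $r$, so it factors as $EF$, where $E$ has $r$ columns. Since $\Phi$ is injective, the linear map $G\otimes u\mapsto(G^\top\otimes I_m)Eu$ equals $A\Phi$ for some matrix $A$. Then, for all $G\in\mc L$,
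\[
A(G\otimes I_{n_1})BF=(G^\top\otimes I_m)EF=(\Pi G)^\top\otimes I_m .
\]
This is an $(n_1,m)$-simulation of $G\mapsto(\Pi G)^\top$.

The map $G\mapsto(I-\Pi)G$ annihilates $\mc U_1$, so $(I-\Pi)\mc L$ has dimension at most $d-b$. By induction, transposition on this space has an $(n_2,m)$-simulation $(A',B')$ with $n_2\le(d-b)(m+d+1)$. The pair $A'((I-\Pi)\otimes I_{n_2})$, $B'$ then simulates $G\mapsto((I-\Pi)G)^\top$ on $\mc L$. Adding the two simulations proves \eqref{eq:length}, and letting $m\to\infty$ gives $\tau\le d$.

For sharpness, let $\mc I,\mc J\subseteq\{1,\ldots,q\}$ be nonempty and let $\mc A=\{E_{ij}:i\in\mc I,\,j\in\mc J\}$. Summing over these indices,
\[
M=\sum_{i,j}E_{ij}\otimes E_{ij}=\Big(\sum_ie_i\otimes e_i\Big)\Big(\sum_je_j\otimes e_j\Big)^\top
\]
has rank one. The matrix $M^\Gamma$ has $|\mc I||\mc J|$ nonzero entries, in distinct rows and columns. By \eqref{eq:rank}, $\tau=|\mc I||\mc J|=d$. Taking $|\mc I|=1$ and $|\mc J|=q=d$ gives every $d$.
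\hfill$\Box$

\smallskip
The proof of \eqref{eq:length} works over any finite field. With \eqref{eq:rank}, it therefore gives \eqref{eq:chlw} over any finite field, and the complex case follows by specialization. Write $M=\sum_{i=1}^dX_i\otimes G_i$. Take the ring generated by the entries of all $X_i$ and $G_i$ and by the inverse of a largest nonzero minor of $M^\Gamma$. Its quotient by a maximal ideal is a finite field. Passing to this field preserves $\rk M^\Gamma$ and does not increase $d$ or $\rk M$.

\subsection{Some special cases}\label{sec:cases}

The definition of $\tau$ involves all block lengths, and we give no general algorithm for computing it. Several natural media can be treated directly.

\smallskip
\noindent{\em Polynomials in one matrix:}
If $P$ is invertible and $PFP^{-1}=F^\top$, then $(P,P^{-1})$ is a flip for all polynomials in $F$. Such a $P$ exists for every $F$, so $\tau=1$. The shift networks of \cite{RPV09} are a special case.

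\smallskip
\noindent{\em Arbitrary gains:}
The sharpness example with $\mc I=\mc J=\{1,\ldots,q\}$ gives $\tau(\F^{q\times q})=q^2$. The worst-case loss over all networks with $q$ levels is thus exactly $q^2$.

\smallskip
\noindent{\em Commuting gains:}
Shift matrices commute, but this is not what makes them reciprocal. The matrices $I$ and $I+E_{ij}$, for $j\le\lfloor q/2\rfloor<i$, are invertible and commute with each other. Their span contains a sharpness example, so $\tau\ge\lfloor q^2/4\rfloor$.

\smallskip
\noindent{\em Triangular gains:}
Shift matrices never move a signal to a higher level. The medium of all gains with this property, the lower triangular matrices, has the largest loss that its dimension allows:
\[
\tau=q(q+1)/2 .
\]
For the lower bound, take an $(n,m)$-simulation, and split $A$ and $B$ into $q\times q$ arrays of blocks $A_{ki}\in\F^{m\times n}$ and $B_{jl}\in\F^{n\times m}$. With $G=E_{ij}$, equation \eqref{eq:sim} reads
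\[
A_{ki}B_{jl}=\delta_{kj}\delta_{il}I_m\quad\text{whenever }j\le i .
\]
Arrange the products $A_{ki}B_{jl}$ in a block matrix. Its rows are the pairs $(k,i)$ with $k\le i$ and its columns are the pairs $(j,l)$ with $j\le l$, both in lexicographic order. This matrix factors through $\F^n$. On and below its diagonal we have $j\le k\le i$, so it is upper triangular with identity blocks on the diagonal. Hence $n\ge mq(q+1)/2$.

For $q=2$ the loss is $3$, yet no cut changes by more than a factor $2$. Indeed, after sorting rows and columns by level,
\[
M=\begin{bmatrix}X&0\\Y&Z\end{bmatrix},\qquad M^\Gamma=\begin{bmatrix}X&Y\\0&Z\end{bmatrix},
\]
and both $\rk X+\rk Z$ and $\rk Y$ are at most $\rk M$. Theorem \ref{thm:cuts} shows that this discrepancy can be unbounded.

\appendix

\noindent{\em A loss that cuts do not detect:}
We prove Theorem \ref{thm:cuts}. The medium has a small part that is expensive to transpose and a large part that has a flip. The large part dominates every cut. The following lemma shows that it is of little help in simulating the transpose of the small part.

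\begin{lemma}\label{lem:tri}
Let $k=h^2$. For $1\le i\le k$, let $A_i,A_i'\in\F^{\mu\times n}$ and $B_i\in\F^{n\times\mu}$. If $\im(A_iB_j)\subseteq\im A_j'$ whenever $i<j$, then $\rk\sum_iA_iB_i\le3hn$.
\end{lemma}

\noindent{\em Proof:}
Go through $i=k,k-1,\ldots,1$, marking some indices. Let $V_i$ be the sum of the spaces $\im B_j$ over the marked $j>i$. Mark $i$ if adding $\im B_i$ to $V_i$ raises its dimension by more than $n/h$. Fewer than $h$ indices are marked.

For an unmarked $i$ we have $\im B_i\subseteq V_i+W_i$ for some $W_i$ with $\dim W_i\le n/h$. By hypothesis, $A_iV_i$ lies in the sum of the spaces $\im A_j'$ over the marked $j$. So all the spaces $\im(A_iB_i)$ lie in
\[
\sum_{j\text{ marked}}(\im A_j+\im A_j')+\sum_{i\text{ unmarked}}A_iW_i .
\]
This space has dimension at most $2hn+kn/h=3hn$.
\hfill$\Box$

\smallskip
\noindent{\em Proof of Theorem \ref{thm:cuts}:}
Choose integers $w\ge2\lambda$ and $h\ge3w/\epsilon$, and put $k=h^2$ and $t=6wh$. For $x\in\F^w$, let $C(x)$ be the $w\times w$ matrix whose first row is $x^\top$ and whose other rows are zero. For strictly upper triangular $k\times k$ matrices $Z_1,\ldots,Z_w$, put $F_c=x_cI_k+Z_c$. The medium $\mc A$ is the linear space of all block diagonal matrices
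\[
G=\bigoplus_{c=1}^w(F_c\oplus F_c^\top)\ \oplus\ \big(C(x)\otimes I_t\big).
\]

{\em Cuts.} Let $M$ be a block matrix with blocks in $\mc A$. Let $X_c$ be the scalar matrix that records the parameter $x_c$ of each block, and let $\sigma=\sum_c\rk X_c$. After sorting rows and columns by level, $M$ is a direct sum of two kinds of matrices. For each $c$ there are two block triangular matrices, each with $k$ diagonal blocks equal to $X_c$. There are also $t$ copies of $[X_1\ \cdots\ X_w]$, padded with zero rows. Hence $\rk M\ge2k\sigma$.

Passing to $M^\Gamma$ exchanges the two triangular matrices that belong to each $c$. It replaces each remaining summand by the vertical stack of the $X_c$, which has rank at most $\sigma$. Therefore
\[
\rk M^\Gamma\le\rk M+t\sigma\le\Big(1+\frac{t}{2k}\Big)\rk M,
\]
and $t/(2k)=3w/h\le\epsilon$. Applying this to the cuts of $\mc N^*$ as well gives the comparison in both directions.

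{\em Simulations.} Take an $(n,m)$-simulation of transposition. Keep only the rows of $A$ and the columns of $B$ that produce the last summand $C(x)^\top\otimes I_{tm}$, and split them according to the summands of $G$. For all values of the parameters,
\begin{align*}
C(x)^\top\otimes I_{tm}={}&A^0(C(x)\otimes I_{tn})B^0\\
&+\sum_cA^c(F_c\otimes I_n)B^c\\
&+\sum_c\tilde A^c(F_c^\top\otimes I_n)\tilde B^c .
\end{align*}
Fix $c$. Split $A^c,\tilde A^c$ into $k$ blocks $A_i,\tilde A_i$ of $n$ columns, and $B^c,\tilde B^c$ into $k$ blocks $B_i,\tilde B_i$ of $n$ rows. The coefficient of the entry $(i,j)$ of $Z_c$ gives
\[
A_iB_j+\tilde A_j\tilde B_i=0\quad\text{for }i<j .
\]
So Lemma \ref{lem:tri} applies to $\sum_iA_iB_i$. With the indices in reverse order, it also applies to $\sum_i\tilde A_i\tilde B_i$. The coefficient of $x_c$ now gives
\[
E_{c1}\otimes I_{tm}=A^0(E_{1c}\otimes I_{tn})B^0+Q_c,\qquad\rk Q_c\le6hn .
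\]
As $c$ varies, the images of the left sides span a space of dimension $wtm$. The images of the first terms on the right all lie in $A^0(e_1\otimes\F^{tn})$. Hence $wtm\le tn+6whn=2tn$. It follows that $\tau(\mc A)\ge w/2\ge\lambda$.
\hfill$\Box$

\end{document}
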